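# Identification of Generic Periodic Controlled Diffusions from a Single Coarse Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-grid observation of a controlled diffusion stores, on its coarsest grid, transition probabilities and mean costs for each word of controls applied during one sampling interval. We keep this grid (at least four cells per side) and this interval fixed, and admit words of all dyadic lengths. For smooth elliptic diffusions on a torus, with at least three controls and drifts in an open dense set, these data determine the process up to a change of coordinates inside the cells. They determine the optimal feedback value exactly at every grid vertex, and its mean over every cell. If the noise and the drift differences are known to be constant, two controls suffice generically and the whole value function is determined. The price is instability. For constant noise, analytic drifts and costs bounded in $C^s$, data of accuracy $\delta$ leave an uncertainty of order at least $(\log 1/\delta)^{-s}$. An example with known dynamics attains this bound up to a power of $\log\log 1/\delta$.

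## 1 Introduction

A Controlled Diffusion Process (CDP) is usually learned by counting transitions between cells of size $h$ over time steps $\Delta t$. Using the local consistency theory of [2], Pareigis [1] obtains convergence of the resulting value functions when $\Delta t\to0$ and $h/\Delta t\to0$. Later guarantees for quantized $Q$-learning [3, 4] also refine both space and time.

The algorithm in [1] has a feature that its convergence theorem does not use. The controller switches at the finest time step, so an action on the coarsest grid is a whole word of controls. Adding fine levels therefore enlarges the coarsest table, although its cells and sampling interval never change. We show that on a torus this table alone generically determines the solution of the Hamilton-Jacobi-Bellman (HJB) equation at the grid vertices. Only the switching of the control has to be refined. The value is recovered by fitting a diffusion to the table, rather than by solving the Bellman equation of the coarse chain.

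Other identification results use spatially resolved data, such as density flows [5] or moments from a continuum of starting points [6]. Closest in spirit is realization theory, where input-output data determine a minimal finite-dimensional nonlinear system up to a diffeomorphism [7], and a bilinear one up to linear similarity (see [8]). Predictive state representations [9] likewise describe a state by its responses to action strings. Our Fokker-Planck equation is bilinear, but it is infinite-dimensional and observed at a single time. Moreover, a linear similarity need not respect the pointwise minimum in the HJB equation, so the points of the state space have to be recovered.

Section 2 fixes the processes, and section 3 describes the data and states the main theorems. Section 4 proves identification and section 5 genericity. Section 6 gives the lower bound and the example.

## 2 Controlled Diffusion Processes on the Torus

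Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $U=\{0,\dots,q\}$ with $q\ge1$. A *model* $\mathcal M$ consists of a smooth positive definite matrix $a(x)=\sigma(x)\sigma(x)^T$, smooth drifts $b_u$ and continuous costs $r_u$, $u\in U$. We take $\sigma=a^{1/2}$. The process and its generators are

$$d\xi=b_{u(t)}(\xi)\,dt+\sigma(\xi)\,dB,\qquad L_u=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+b_u\cdot\nabla. \tag{1}$$

Write $P^u_t=e^{tL_u}$ and $P_t=P^0_t$. These semigroups are analytic on $C(\Omega)$ and have smooth positive densities for $t>0$.

For a fixed discount $\beta>0$, the value function is the infimum over non-anticipating controls

$$V(x)=\inf_{u(\cdot)}\mathbb E_x\int_0^\infty e^{-\beta t}r_{u(t)}(\xi(t))\,dt. \tag{2}$$

Models carry the $C^\infty$ topology in $a,b$ and the uniform topology in $r$. By Gronwall's inequality and discounting, $V\in C(\Omega)$ depends continuously on the model.

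A diffeomorphism $\phi$ *carries* $\mathcal M'$ to $\mathcal M$ if $L'_u(f\circ\phi)=(L_uf)\circ\phi$ and $r'_u=r_u\circ\phi$ for all $u$ and all smooth $f$. Then $V'=V\circ\phi$.

Put $X_u=b_u-b_0$. A model is *additive* if $a$ and all $X_u$ are constant, as in the server problem of [1]. The common drift $b_0$ may still vary.

## 3 A Model for Coarse-Grid Observation

Fix $T>0$ and $h=1/N$ with $N\ge4$. *Cells* are the open cubes of the grid of side $h$. A *word* $w\in U^{2^k}$, $k\ge0$, is applied on $[0,T]$ in steps of equal length, without feedback.

**Definition 1** *The row of a starting law $\mu$ consists of the numbers*

$$p^w_\mu(A)=\mathbb P^w_\mu\{\xi(T)\in A\},\qquad \rho^w_\mu=\mathbb E^w_\mu\int_0^Te^{-\beta t}r_{w(t)}(\xi(t))\,dt \tag{3}$$

*for all words $w$ and cells $A$. The table consists of the rows of the uniform laws on the cells.*

This is the observed process of [1] on its coarsest grid, without truncation and with the discounted cost used in its algorithm.

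**Definition 2** *A family of vector fields is focusing if the group generated by their flows*

* *(F1) is transitive on ordered pairs of distinct points, and*
* *(F2) maps the closure of some cell $A_*$ to sets of arbitrarily small diameter.*

We compare $\mathcal M$ with a second model $\mathcal M'$ under either of two hypotheses.

* **(G)** The fields $X_u$ of $\mathcal M$ form a focusing family. The model $\mathcal M'$ is arbitrary.
* **(A)** Both models are additive, and the fields $X_u$ and $[X_u,b_0]=(X_u\cdot\nabla)b_0$ of $\mathcal M$ form a focusing family.

The fields named in the hypothesis, and their counterparts in $\mathcal M'$, are called *steering fields*.

**Theorem 3** *Assume (G) or (A). Let $\mu,\mu'$ be probability laws such that the row of $\mu$ in $\mathcal M$ equals the row of $\mu'$ in $\mathcal M'$.*

1. *A diffeomorphism $\phi$ mapping every cell onto itself carries $\mathcal M'$ to $\mathcal M$ and $\mu'$ to $\mu$. In particular $V'=V$ at all grid vertices.*
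2. *If the tables agree, then $\phi$ preserves volume, and $V'$ and $V$ have the same cell means.*
3. *Under (A), or if $a'=a$, or if $d=1$ and the tables agree, $\phi$ is the identity and $V'=V$ everywhere.*

**Theorem 4** *(a) The focusing pairs $(X_1,X_2)$ contain a $C^\infty$-open dense set. (b) For every constant $X_1\ne0$, the pair $(X_1,[X_1,b_0])$ is focusing for a $C^\infty$-open dense set of drifts $b_0$.*

Thus (G) is generic with three or more controls, whatever $a$, $b_0$ and $r$ may be. Among additive models, (A) is generic with two or more controls.

Three examples mark the limits of Theorem 3. For the last two, note that the costs $r_0=f$, $r_u=-f$ ($u\ne0$) give $V<0$ whenever $f\not\equiv0$, since feedback achieves the running cost $-|f|$.

* The map $\phi$ cannot be dropped under (G) when $d\ge2$. Every volume-preserving diffeomorphism supported in a cell leaves the table unchanged.
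* Some hypothesis on the drifts is needed. If $a$ and all $b_u$ are constant and the start is uniform on a cell, then $\xi_1(t)$ is uniform modulo $h$ under every word. So $f=\sin(2\pi x_1/h)$ gives the same table as $f=0$.
* Words of bounded length never suffice. They impose finitely many linear conditions on $f$, and these have a smooth nonzero solution.

## 4 Identification by Coarse-Grid Observation

A *kick* applies the flow $e^{sX}$ of a steering field instantaneously, with any $s\in\mathbb R$. A *wait* runs (1) for some time under a constant control. A *schedule* $S$ is a finite sequence of kicks and waits, and its duration is the total waiting time. We write $\mu S$ for the resulting law and $S'$ for the same schedule in $\mathcal M'$. Likewise, a sequence of kicks defines diffeomorphisms $g$ in $\mathcal M$ and $g'$ in $\mathcal M'$.

The controller cannot perform kicks, but the data determine their effect.

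**Lemma 5** *Let $0<t\le T$, and let $\psi,\psi'$ be bounded Borel functions that are continuous almost everywhere. Suppose that $\mathbb E^w_\mu\psi(\xi(t))=\mathbb E^w_{\mu'}\psi'(\xi'(t))$ for all words. Then $\mu S(\psi)=\mu'S'(\psi')$ for all schedules of duration $t$.*

*Proof. Step 1: arbitrary amplitudes.* For a deterministic $z\in L^\infty([0,t];\mathbb R^q)$, use the drift $b_0+\sum z_uX_u$ and its primed counterpart. Words are step functions with values at the vertices of the simplex $\Sigma=\operatorname{conv}(0,e_1,\dots,e_q)$. They are weak-* dense among $\Sigma$-valued functions.

Suppose $z^n\to z$ weak-*, and let $\xi$ correspond to $z$. The integrals $\int_0^s\sum(z^n_u-z_u)X_u(\xi)\,d\tau$ tend to zero pathwise, boundedly and uniformly in $s$. Gronwall's inequality gives $\mathbb E\sup|\xi^n-\xi|^2\to0$. Since $\xi(t)$ has a density, the assumed equality extends to all $\Sigma$-valued $z$.

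Now take any bounded $z$. Let $z^0$ be the barycentre of $\Sigma$ and put $\theta=\sigma^{-1}\sum(z_u-z^0_u)X_u$, evaluated along $\xi$. By Girsanov's theorem, the expectation under $z^0+\lambda(z-z^0)$ is

$$\mathbb E^{z^0}_\mu\Big[\psi(\xi(t))\exp\Big(\lambda\int_0^t\theta\cdot dB-\frac{\lambda^2}2\int_0^t|\theta|^2ds\Big)\Big]. \tag{4}$$

This is entire in $\lambda$, because $\theta$ is bounded. It equals its primed counterpart for small real $\lambda$, hence for $\lambda=1$.

*Step 2: kicks along $X_u$.* Apply $z=se_u/\varepsilon$ for a time $\varepsilon$, taking that time from one of the waits. After rescaling time, the drift is $sX_u+\varepsilon b_0$ and the noise is $\sqrt\varepsilon\,\sigma$. The motion converges to $e^{sX_u}$, uniformly in the starting point. The laws $\mu S$ and $\mu'S'$ have densities, so equality passes to the limit. This settles case (G).

*Step 3: the additional kicks under (A).* Translating by $sX_u$, waiting under control $0$ and translating back amounts to waiting under the drift $b_0(\cdot+sX_u)$. By Step 2, the hypothesis of the lemma still holds when these drifts are added to both models as new letters. Step 1 then gives equality for the drifts

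$$b_0+\sum_u z_uX_u+\sum_u\tilde z_u\,\frac{b_0(\cdot+sX_u)-b_0}{s}$$

with arbitrary bounded $z,\tilde z$. Let $s\to0$ and repeat Step 2. ∎

By (F2) and compactness, some sequence $g_n\bar A_*$ shrinks to a point. Transitivity then gives:

$$\text{every nonempty open set contains some }g\bar A_*. \tag{5}$$

**Lemma 6** *For $t>0$, $x\in\Omega$ and any law $\mu$, there are schedules $S_n$ of duration $t$ with $\mu S_n\to\delta_x$ weakly. If a second model has the same kicks, the schedules can be chosen so that also $\mu'S'_n\to\delta_x$ for a given $\mu'$.*

*Proof.* We first use kicks only, following the classical maximal-atom argument for strong proximality (see [11, Ch. VI]). Let $\mathcal O$ be the weak closure of the orbit of $(\mu+\mu')/2$, with $\mu'=\mu$ if there is only one model. The upper semicontinuous function $(\nu,y)\mapsto\nu\{y\}$ attains a maximum $\alpha$ on $\mathcal O\times\Omega$, say at $(\nu,y)$.

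If $\alpha<1$, the support of $\nu$ contains a point different from $y$. By (F1), move both points into $A_*$, which then has mass greater than $\alpha$. Shrinking $\bar A_*$ to a point and taking a weak limit produces a larger atom in $\mathcal O$, a contradiction. Hence $\alpha=1$, and by transitivity $\mathcal O$ contains every point mass.

It remains to spend the time $t$. Choose a closed ball $K\subset A_*$ and, by (5), an element $g_*$ with $g_*\bar A_*\subset K$. Kick all but $\varepsilon$ of both laws into $K$. Then repeat $m$ times: wait for $t/m$ and apply $g_*$.

By the fourth moment bound for (1), one such wait leaves $A_*$ from $K$ with probability $O(m^{-2})$ in either model. The final mass in $K$ is therefore at least $1-\varepsilon-O(1/m)$. Finish by kicking $\bar A_*$ into the $\varepsilon$-ball about $x$. ∎

From now on assume the hypotheses of Theorem 3. Lemma 5 gives

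$$\mu S(A)=\mu'S'(A)\quad\text{for all cells }A\text{ and all schedules of duration }T. \tag{6}$$

**Lemma 7** *There is a diffeomorphism $\phi$ mapping every cell onto itself with $\phi\circ g'=g\circ\phi$ for all sequences of kicks. It does not depend on $\mu,\mu'$.*

*Proof.* As in realization theory [7], we relate states that no experiment separates:

$$Z=\{(x,x'):\ gx\in A\Rightarrow g'x'\in\bar A\ \text{ for all sequences of kicks and all cells }A\}.$$

The set $Z$ is closed and invariant under all pairs $(g,g')$. Its definition does not involve the starting laws.

*Every $x$ has a partner.* Take $\mu S_n\to\delta_x$ with duration $T$, and pass to a subsequence with $\mu'S_n'\to\nu$. If $gx\in A$, append $g$ to $S_n$ in (6). This gives $\mu'S'_n(g'^{-1}A)\to1$, so $\nu(g'^{-1}\bar A)=1$. Thus $(x,x')\in Z$ for every $x'$ in the support of $\nu$.

*Every $x'$ has at most one partner.* Since $N\ge4$, there are two cells with disjoint closures. By (F1), some $g$ would move two distinct partners into these cells. Then $g'x'$ would lie in both closures.

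Hence $Z$ is the graph of a continuous equivariant surjection $\phi:\Omega_0\to\Omega$, $x'\mapsto x$, where $\Omega_0$ is compact and invariant.

*Smoothness.* Fix $(x,x')\in Z$. The orbit theorem [12] states that the tangent space of an orbit is spanned by the images of the generating fields under the group. Here the orbit of $x$ is $\Omega$. So there are $d$ conjugated steering flows $\gamma_i$ whose velocities at $x$ form a basis. Put

$$E(\tau)=\gamma_1(\tau_1)\cdots\gamma_d(\tau_d)x,\qquad E'(\tau)=\gamma'_1(\tau_1)\cdots\gamma'_d(\tau_d)x'.$$

On a neighbourhood of $0\in\mathbb R^d$, $E$ is a diffeomorphism onto its image and $\phi\circ E'=E$. Thus $E'$ is injective there, and its image is open by invariance of domain. Therefore $\Omega_0$ is open as well as closed, and equals $\Omega$.

By Sard's theorem, $E'$ has a regular point $\tau$ in that neighbourhood. Near $E'(\tau)$, the map $\phi=E\circ E'^{-1}$ is a local diffeomorphism. By equivariance it is one near $x'$ too. Since $\Omega$ is compact, $\phi$ is a smooth covering.

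*Cells.* The open set $\phi^{-1}(A)$ lies in $\bar A$, hence in $A$. The open set $\phi(A)$ therefore misses all other cells, so it lies in $A$. Thus $\phi^{-1}(A)=A$. A simply connected cell has a connected preimage only if the covering has one sheet. ∎

*Proof of Theorem 3.* Transport $\mathcal M'$ and $\mu'$ by $\phi$. Equation (6) persists, and the kicks of the two models now coincide. We show that everything else coincides.

*Generators.* Fix $x$ and $0<s<T$. Apply the schedules of Lemma 6 for duration $T-s$, wait for $s$ under control $0$, and kick by $g^{-1}$. In the limit, (6) gives

$$P_s(x,gA_*)=P'_s(x,gA_*)\quad\text{for all }g.$$

If the two continuous densities differed, their difference would have a strict sign on a ball, which (5) excludes. Hence $P_s=P_s'$ and $L_0=L_0'$. As the $X_u$ agree, $L_u=L_u'$ for all $u$.

*Starting laws.* The same test shows $\mu P_T=\mu'P_T$. For continuous $f$, the analytic function $t\mapsto(\mu-\mu')P_tf$ vanishes for $t\ge T$, hence for all $t>0$. So $\mu=\mu'$.

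*Costs.* Put $f_u=r_u-r_u'$ and $R^u_s=\int_0^se^{-\beta\tau}P^u_\tau f_u\,d\tau$. Let $t\in(0,T)$ be a dyadic multiple of $T$. Compare two words that agree on $[0,t]$ and then equal $u$ and $0$ respectively. Equality of the costs in (3) gives

$$\mathbb E^w_\mu\big(R^u_{T-t}-R^0_{T-t}\big)(\xi(t))=0\quad\text{for every }w.$$

Apply Lemma 5 to two copies of $\mathcal M$ with $\psi'=0$, and then Lemma 6. This gives $R^u_{T-t}=R^0_{T-t}$. By continuity and differentiation in $t$, the function $F_s=P_s^uf_u$ is independent of $u$ for $0\le s<T$.

For $s>0$ we have $L_uF_s=\partial_sF_s=L_0F_s$, so $X_u\cdot\nabla F_s=0$. Differentiating this in $s$ gives $X_u\cdot\nabla L_0F_s=0$. Under (A), it follows that $[X_u,b_0]\cdot\nabla F_s=0$. So all steering fields annihilate $F_s$, which is constant by transitivity. Letting $s\to0$, all $f_u$ equal one constant, and (3) forces it to be zero.

Each vertex is the intersection of the closed cells containing it, so $\phi$ fixes it. This proves part 1.

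If the tables agree, the same $\phi$ preserves the uniform law on every cell. This proves part 2, and for $d=1$ it forces $\phi$ to be the identity.

Finally, in the original coordinates, $\phi$ is an isometry from the metric $a'^{-1}$ to $a^{-1}$. Under (A) it is affine on each closed cell and fixes the corners, so it is the identity. Suppose instead that $a'=a$. The map $\phi$ fixes a vertex and maps each adjacent edge onto itself. Its derivative there is thus a positive diagonal matrix that preserves lengths, and so equals $I$. An isometry of a connected manifold is determined by its value and derivative at one point. ∎

**Corollary 8** *Let $\mathcal C$ be a compact set of models, and let (G) or (A) hold for $\mathcal M$ and each $\mathcal M'\in\mathcal C$. Let $\mathcal M_k\in\mathcal C$. Suppose that on words of length $2^k$, the row of some $\mu'_k$ in $\mathcal M_k$ is entrywise within $\delta_k\to0$ of the row of some $\mu_k$ in $\mathcal M$. Then $V_k\to V$ at all grid vertices. The convergence is uniform on $\Omega$ under (A), or if all models in $\mathcal C$ have the true diffusion matrix.*

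*Proof.* Any subsequence has a further subsequence along which $\mathcal M_k$, $\mu_k$ and $\mu_k'$ converge. A fixed word is also a word of every larger dyadic length, and (3) is continuous in the model and the starting law. The limiting rows therefore agree. Apply Theorem 3 and the continuity of (2). ∎

No resets are needed to obtain such data. Draw the letters independently and uniformly along one trajectory. The states at times $0,T,2T,\dots$ form a Doeblin chain with an invariant law $\mu_k$, and each word is independent of its starting state. The empirical end-cell frequencies and mean costs of each word converge almost surely to the row of $\mu_k$. If $\mathcal M\in\mathcal C$ and each level $k$ is observed long enough, a best fit over models and starting laws satisfies the corollary.

## 5 Application of Lie Bracket Techniques

Agrachev and Sarychev [10] prove that finitely many points can be steered simultaneously for a residual set of vector fields. Theorem 4 also requires shrinking a whole cell, stability under perturbation, and the case of a prescribed constant field. The first step below adapts the familiar production of brackets by fast oscillation [13], with oscillation in space instead of time.

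*Proof of Theorem 4.* Let $X=X_1$. In case (a) put $Y=X_2$ and let both fields vary. In case (b) put $Y=b_0$ and let only $Y$ vary. The Lie algebra $\mathfrak g$ of the two steering fields contains $X$ and $\operatorname{ad}_X^nY$ for all $n\ge1$.

*Step 1: for a residual set of parameters, $\mathfrak g$ is uniformly dense among vector fields.* Fix a small open ball $O$, an index $j$, a field $W\in C_c^\infty(O)$ and $\varepsilon>0$. Consider the open set of parameters for which the component $X^j$ has no zero on $\bar O$. Within it, the condition

$$\operatorname{dist}_{C^0}(W^jW,\mathfrak g)<\varepsilon \tag{7}$$

is open. To see that it is dense, fix $m$ and a multiple $n$ of $4$ with $n\ge m+2$. Put

$$H=|X^j|^{-1/2}W,\qquad Y_k=Y+k^{-m-1}(X^j)^{-n}\sin(kx_j)H.$$

Then $Y_k\to Y$ in $C^m$. The perturbed algebra contains

$$\begin{aligned}F_k&=k^{m+1-n}\operatorname{ad}_X^nY_k=\sin(kx_j)H+\cdots,\\ G_k&=k^{-1}[X,F_k]=X^j\cos(kx_j)H+\cdots,\end{aligned}$$

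where the omitted terms have derivatives of order $l\ge0$ of size $O(k^{l-1})$. Consequently

$$k^{-1}[F_k,G_k]=-X^jH^jH+O(1/k)=\mp W^jW+O(1/k),$$

which proves density.

Let $O$ range over a countable base, $W$ over a countable uniformly dense set, and $\varepsilon$ over the positive rationals. Outside a meagre set of parameters, the uniform closure of $\mathfrak g$ then contains $W^jW$ for all $W\in C_c^\infty(O)$, whenever $X^j$ has no zero on $\bar O$.

Polarize with $\chi e_j$, where $\chi\in C_c^\infty(O)$ equals $1$ on the support of $W$. The closure contains $W+W^je_j$. The map $W\mapsto W+W^je_j$ is invertible, so the closure contains all of $C_c^\infty(O)$.

In case (b), $X$ has no zeros. In case (a), the roles of $X$ and $Y$ may be exchanged, and generically they have no common zero. A partition of unity completes the step.

*Step 2: for an open dense set of parameters, some field in $\mathfrak g$ has a zero with derivative $-I$.* Near a point where $X\ne0$, choose coordinates with $X=\partial_1$. The 1-jet of $\operatorname{ad}_X^{2l}Y=\partial_1^{2l}Y$ consists of distinct derivatives of $Y$ of orders $2l$ and $2l+1$. These jets can therefore be perturbed independently for $l=1,\dots,d+d^2$. The condition that they span all 1-jets at some point is open and dense.

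*Step 3: parameters with both properties have a neighbourhood of focusing parameters.* By the product and commutator formulas for flows, the flow of any element of $\mathfrak g$ is a $C^1$-limit of elements of the steering group (compare [10, Theorem 3]). By Step 1 and Gronwall's inequality, the flow of any smooth field is a uniform limit of such elements. We obtain three facts.

1. For some $\eta\in(0,1/8)$, an element $g_0$ maps a closed ball $K$ of radius $2\eta$ into the concentric open ball of radius $\eta$, with $\|Dg_0\|<1$ on $K$. This follows from Step 2.
2. Finitely many brackets, acting on both points, span the tangent space of $\Omega^2$ at every pair at distance at least $\eta$. This follows from Step 1 and compactness.
3. An element $g_1$ maps a given closed cell into the interior of $K$. To find it, approximate a flow contracting the cell, followed by a translation.

Each fact persists under small $C^\infty$ perturbations. It remains to show that together they imply focusing.

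The maps $g_0^ng_1$ give (F2). The set $D=\{(x,y):\operatorname{dist}(x,y)>\eta\}$ is connected. By fact 2 and the Chow-Rashevskii theorem, any pair in $D$ can be moved to any other. In particular the group is transitive on $\Omega$.

Given $x\ne y$, move $x$ to the fixed point $p$ of $g_0$ in $K$. Since $\bigcap_n g_0^nK=\{p\}$, some $g_0^{-n}$ takes the image of $y$ out of $K$. The pair is then in $D$, which proves (F1). ∎

## 6 Accuracy with Inexact Tables

Fix an integer $s\ge1$. Constants in this section may depend on the dynamics and on $h,T,\beta,s$, but not on the word. Proving exponential instability through oscillating perturbations is a familiar method for inverse problems; see [14].

**Theorem 9** *Let $a$ be constant and the drifts real analytic. For all small $\delta>0$ there are costs with $\|r_u\|_{C^s}\le1$ such that every cost entry of the table has modulus at most $\delta$, while*

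$$V(x)\le-c\,(\log 1/\delta)^{-s}\quad\text{for all }x\in\Omega. \tag{8}$$

The zero cost has the same transition entries and has $V=0$. So any method that receives the table with accuracy $\delta$ has worst-case error at least $\frac c2(\log1/\delta)^{-s}$, even if it knows the dynamics.

*Proof.* Let $\varrho(t,x)$ be the density under any word, started uniformly on any cell. With $b=b_{w(t)}$, it solves

$$\partial_t\varrho=\tfrac12\nabla\cdot(a\nabla\varrho)-\nabla\cdot(b\varrho).$$

Fix a cell $A$ and a large integer $n$. For $0\le j\le n$, let $K_j\subset A$ be the concentric cube of half side $h/3-jh/(12n)$, and put

$$E_j=\|\partial_1^j\varrho\|_{L^2([0,T]\times K_j)}.$$

The global energy estimate gives $E_0,E_1\le C_0$.

The initial density is constant on $A$. Hence $\varrho$ is smooth in $x\in A$ up to $t=0$, and $\partial_1^j\varrho$ vanishes there initially for $j\ge1$. Test the differentiated equation with $\chi^2\partial_1^j\varrho$, where $\chi=1$ on $K_{j+1}$, $\operatorname{supp}\chi\subset K_j$ and $|\nabla\chi|\le Cn$. Analyticity gives $|\partial_1^ib|\le M^{i+1}i!$, and $\binom jii!\le n^i$. For $1\le j<n$ we obtain

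$$E_{j+1}\le C\Big(nE_j+\|\partial_1^j(b\varrho)\|_{L^2([0,T]\times K_j)}\Big)\le C\Big(nE_j+\sum_{i=0}^jM^{i+1}n^iE_{j-i}\Big).$$

By induction, $E_j\le C_0(\Lambda n)^j$ with $\Lambda=\max\{1,2M,C(1+2M)\}$.

Choose a smooth $\chi_n$ supported in $K_n$, equal to $1$ on the concentric cube of half side $h/8$, with $|\partial^\alpha\chi_n|\le(C_1n)^{|\alpha|}$ for $|\alpha|\le n$. Such cutoffs arise by $n$-fold mollification [15, §1.4]. Put $\kappa=2(C_1+\Lambda)$ and $f=\chi_n\sin(\kappa nx_1)$. Integrating by parts $n$ times gives

$$\int_0^T\Big|\int f\varrho\,dx\Big|\,dt\le C(\kappa n)^{-n}\big((C_1+\Lambda)n\big)^n=C2^{-n}. \tag{9}$$

Set $r_0=\varepsilon f$ and $r_u=-\varepsilon f$ for $u\ne0$, where $\varepsilon=c_1n^{-s}$. For a small constant $c_1$, these costs have $C^s$ norm at most $1$, and by (9) their table entries have modulus at most $2^{-n}$.

Feedback on the sign of $f$ achieves the running cost $-\varepsilon|f|$. The set $\{|f|\ge1/2\}$ has volume bounded below, uniformly in large $n$. At times $t\in[1,2]$, the driftless process therefore lies in it with probability bounded below, from any start. By Girsanov's theorem and the Cauchy-Schwarz inequality, so does the controlled process. Thus $V\le-cn^{-s}$. Take $n=\lceil\log_2(1/\delta)\rceil$. ∎

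The exponent in (8) cannot be improved in general. Consider the example

$$a=I,\qquad b_0=0,\qquad\{X_u\}=\{\cos(2\pi x_i)e_j,\ \sin(2\pi x_i)e_j:\ 1\le i,j\le d\}. \tag{10}$$

It satisfies (G). The fields with $i=j$ generate the Möbius group on each coordinate circle, which is transitive on pairs and shrinks every proper closed arc. The shears with $i\ne j$ make any two distinct points differ in all coordinates.

**Theorem 10** *For the dynamics (10), let $r,r'$ have $C^s$ norms at most $1$ and tables that differ entrywise by at most $\delta$. For small $\delta$,*

$$\|V-V'\|_\infty\le C\Big(\frac{\log\log1/\delta}{\log1/\delta}\Big)^s. \tag{11}$$

*Proof.* Put $f_u=r_u-r'_u$ and $\tilde f_u=f_u-f_0$. Average the rows, so that the start is uniform on $\Omega$. For constant amplitudes $z$ as in Lemma 5, define

$$\Phi(z)=\mathbb E^z\int_0^Te^{-\beta t}\Big(f_0+\sum_u z_u\tilde f_u\Big)(\xi(t))\,dt,\qquad\Phi_u(z)=\mathbb E^z\tilde f_u(\xi(T)).$$

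Weak-* approximation by words bounds the cost difference of every $\Sigma$-valued control by $\delta$. In particular $|\Phi|\le\delta$ on $\Sigma$.

Next use $z\in\Sigma$ until time $T-\eta$, followed by either $u$ or $0$, and subtract. The $f_u$ are Lipschitz, so $|\Phi_u(z)|\le C(\delta/\eta+\sqrt\eta)$. Taking $\eta=\delta^{2/3}$ gives $|\Phi_u|\le C\delta^{1/3}$ on $\Sigma$.

As in (4), these functions are entire in $z$, and they are bounded on the polydisc of radius $2$ uniformly in the costs. Apply the two-constants theorem in one variable at a time, starting from $[0,1/q]^q\subset\Sigma$. For some $\vartheta>0$,

$$|\Phi|,\ |\Phi_u|\le C\delta^\vartheta\quad\text{on the closed unit polydisc}. \tag{12}$$

Choose signs $\epsilon_j$, and choose $z$ linear in $\zeta\in\mathbb C^d$ so that the drift is $\sum_j\zeta_je^{2\pi i\epsilon_jx_j}e_j$. If all $|\zeta_j|\le1$, then $z$ lies in the unit polydisc. By analyticity in $z$, expectations are integrals against the solution of the complex Fokker-Planck equation. Substitution shows that this solution is

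$$\varrho(t,x)=\prod_{j=1}^d\sum_{k\ge0}\frac{H_k(t)}{\pi^kk!}(-i\epsilon_j\zeta_j)^ke^{2\pi ik\epsilon_jx_j},$$

where $H_0=1$, and $H_k'=2\pi^2k^2(H_{k-1}-H_k)$ with $H_k(0)=0$ for $k\ge1$.

Thus $H_k$ is the distribution function of a sum of independent exponential times with rates $2\pi^2l^2$, $1\le l\le k$. Their means are summable, so the infinite sum is below $T/2$ with positive probability. Hence $0<c\le H_k\le1$ on $[T/2,T]$, uniformly in $k$.

Apply Cauchy's estimate and (12) to the Taylor coefficients of $\Phi_u$ in $\zeta$. For $n\ge2$, every Fourier coefficient of $\tilde f_u$ with frequency in $[-n,n]^d$ has modulus at most $\delta^\vartheta e^{Cn\log n}$.

The corresponding Taylor coefficient of $\Phi$ has two parts. One is a Fourier coefficient of $f_0$, multiplied by a factor of modulus at least $e^{-Cn\log n}$. The other consists of at most $2d$ lower Fourier coefficients of the $\tilde f_u$, with bounded factors. So the same bound holds for $f_0$, with a larger $C$.

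A smooth Fourier cutoff now gives

$$\|f_u\|_\infty\le Cn^{-s}+\delta^\vartheta e^{Cn\log n}.$$

Take $n=\lfloor c\log(1/\delta)/\log\log(1/\delta)\rfloor$ with $c$ small, and use $\|V-V'\|_\infty\le\max_u\|f_u\|_\infty/\beta$. ∎

## 7 Discussion

Multi-grid observation has three resolutions: the cell size, the sampling interval and the switching interval of the control. For the generic periodic models of Theorem 4, only the last must tend to zero to determine the optimal value at the grid vertices. A $4\times4$ grid, the size of the coarsest one in [1], is enough in the plane.

This does not yield an efficient algorithm. In the setting of Theorem 9, a value error $\varepsilon$ requires table entries accurate to $\exp(-c\varepsilon^{-1/s})$. The nearly matching upper bound is proved only for the known dynamics (10). Rates for unknown dynamics, reflecting boundaries, and two controls outside the additive class remain open.

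## References

[1] S. Pareigis. *Multi-Grid Methods for Reinforcement Learning in Controlled Diffusion Processes*, Advances in Neural Information Processing Systems 9, 1997.

[2] H. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer-Verlag, 1992.

[3] E. Bayraktar and A. D. Kara. *Approximate Q-Learning for Controlled Diffusion Processes and its Near Optimality*, arXiv:2203.07499, 2022.

[4] E. Bayraktar, A. D. Kara, S. Pradhan and S. Yüksel. *Reinforcement Learning for Discounted and Ergodic Control of Diffusion Processes*, arXiv:2603.13155, 2026.

[5] L. Brogat-Motte, R. Bonalli and A. Rudi. *Learning Controlled Stochastic Differential Equations*, arXiv:2411.01982, 2024.

[6] M. Cristofol and L. Roques. *Simultaneous Determination of the Drift and Diffusion Coefficients in Stochastic Differential Equations*, arXiv:1702.06859, 2017.

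[7] H. Sussmann. *Existence and Uniqueness of Minimal Realizations of Nonlinear Systems*, Math. Systems Theory 10, 1977.

[8] E. Sontag, Y. Wang and A. Megretski. *Input Classes for Identification of Bilinear Systems*, arXiv:math/0610633, 2006.

[9] M. Littman, R. Sutton and S. Singh. *Predictive Representations of State*, Advances in Neural Information Processing Systems 14, 2002.

[10] A. Agrachev and A. Sarychev. *Control in the Spaces of Ensembles of Points*, arXiv:1907.00905, 2019.

[11] G. Margulis. *Discrete Subgroups of Semisimple Lie Groups*, Springer-Verlag, 1991.

[12] H. Sussmann. *Orbits of Families of Vector Fields and Integrability of Distributions*, Trans. Amer. Math. Soc. 180, 1973.

[13] J. Kurzweil and J. Jarník. *Iterated Lie Brackets in Limit Processes in Ordinary Differential Equations*, Results Math. 14, 1988.

[14] N. Mandache. *Exponential Instability in an Inverse Problem for the Schrödinger Equation*, Inverse Problems 17, 2001.

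[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Springer-Verlag, 1983.
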